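# Convergence Rates for Weighted Symmetric Sub-Sampled Matrix Approximation with Gaussian Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The symmetric sub-sampled method SS1 approximates a symmetric $n\times n$ matrix $A$ from $s\times s$ samples $U^TAU$ by least-change updates in a norm with weight $W$. Its published convergence factor is $1-z_1^2$, where $z_1$ is the smallest eigenvalue of the expected projector. That factor is not valid for general sampling distributions. For Gaussian sampling, every positive definite $W$, and $n\ge 3s+8$, this work proves the factor

$$1-\Big(1+\frac{n-3s-8}{s(n-s)}\Big)z_1^2,$$

whose constant is within $15/n$ of the best possible. Under the same assumptions, the best one-step mean-square factor is shown to be

$$1-\big(1+O(s/n)\big)\,\lambda_{\min}(W)^2\;\mathbf E\big[(\operatorname{Tr}H^{-1})^2+\operatorname{Tr}H^{-2}\big],\qquad H=U^TWU,$$

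uniformly in $W$. The decrease per step can exceed $z_1^2$ by an arbitrarily large factor. The main tool is a lower bound on the second moment of a Gaussian projector, valid for $n\ge s+4$.

## 1 Introduction

Sub-sampled methods [1, 2] build an approximation to a matrix from small two-sided samples. For a symmetric target $A\in\mathbb R^{n\times n}$, the method SS1 draws a Gaussian $U\in\mathbb R^{n\times s}$, reads $U^TAU$, and makes the smallest weighted change to the iterate that reproduces this sample. Its progress is governed by the random projector

$$\hat z=W^{1/2}U(U^TWU)^{-1}U^TW^{1/2}.$$

Theorem 9 of [1] states that each step multiplies the expected squared error by at most $1-z_1^2$, where $z_1=\lambda_{\min}(\mathbf E[\hat z])$. The same projector acts on both sides of the residual, so the rate actually depends on the second moment of $\hat z$. This work determines that rate for Gaussian sampling and arbitrary weights, up to a relative error $O(s/n)$ in the decrease per step.

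Section 2 describes the method and shows that no bound in terms of $\mathbf E[\hat z]$ alone holds for all distributions. Section 3 proves the new rate (Theorem 7) and a matching limit on any one-step rate (Theorem 10). The comparison with $z_1^2$ requires $n\ge3s+8$. This includes the regime $s\ll n$ for which the method is intended.

### 1.1 Relationship to Earlier Work

For $s=1$ and $W=I_n$, SS1 is the randomized Hessian estimate of Leventhal and Lewis [7], whose factor is $1-2/(n(n+2))$. Stich, Müller and Gärtner [9] refined its analysis. SS1 also belongs to the sketch-and-project family of Gower and Richtárik [6], in which the best one-step rate is the smallest eigenvalue of an expected projection. Here that projection is $R\mapsto\hat zR\hat z$ on symmetric matrices.

For general $W$, Dereziński and Rebrova [4] bound the first moment $\mathbf E[\hat z]$. Dereziński, LeJeune, Needell and Rebrova [3] bound a normalized second moment of a sketched projector from above, in order to analyze acceleration. SS1 requires a second-moment bound from below, and neither result supplies one.

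The proof uses three standard devices:

- Gaussian integration by parts;
- a lower bound for a projection obtained from a test vector in its range, as in [9, Lemma 5];
- integrating by parts twice and discarding a nonnegative remainder, as in Bochner's method.

The new ingredients are the test matrices of Lemma 3 and the moment comparison of Lemma 5.

### 1.2 Notation

SPD means symmetric positive definite, and $\|X\|_{F(W^{-1})}=\|W^{-1/2}XW^{-1/2}\|_F$. The eigenvalues of $W$ are $0<w_1\le\dots\le w_n$. Except in Remark 1, $U$ has independent $\mathcal N(0,1)$ entries and $n\ge s+4$. With $H=U^TWU$, set

$$a=\mathbf E[\operatorname{Tr}H^{-1}],\qquad b=\mathbf E\big[(\operatorname{Tr}H^{-1})^2+\operatorname{Tr}H^{-2}\big],\qquad \nu=\frac b{a^2}-1,\qquad \delta=\frac{s+4}{n-s}.$$

These are finite, because $H\succeq w_1U^TU$ and $(U^TU)^{-1}$ has finite second moments when $n\ge s+4$ [8]. Since $\operatorname{Tr}H^{-2}\ge(\operatorname{Tr}H^{-1})^2/s$, Jensen's inequality gives

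$$\nu\ge 1/s. \tag{1.1}$$

## 2 Symmetric Sub-Sampled Update (SS1)

Given symmetric $A$ and $B_0$, SS1 draws independent copies $U_k$ of $U$ and sets

$$B_{k+1}=B_k+\tilde P_k\,U_k^T(A-B_k)U_k\,\tilde P_k^T,\qquad \tilde P_k=WU_k(U_k^TWU_k)^{-1}.$$

The residual $R_k=W^{-1/2}(B_k-A)W^{-1/2}$ satisfies

$$R_{k+1}=R_k-\hat z_kR_k\hat z_k,\qquad \|R_{k+1}\|_F^2=\|R_k\|_F^2-\|\hat z_kR_k\hat z_k\|_F^2. \tag{2.1}$$

Hence the smallest factor that is valid in expectation for one step from every initial matrix is $1-\theta_*$, where

$$\theta_*=\min_{R=R^T,\ \|R\|_F=1}\mathbf E\|\hat zR\hat z\|_F^2 .$$

**Remark 1.** *Theorem 9 of [1] is stated for every distribution of full column rank, and it is false in that generality. Take $W=I_n$ and $n\ge2s$. Let $U$ consist of $s$ cyclically consecutive columns of $I_n$, with a uniform starting index. Then $\mathbf E[\hat z]=(s/n)I_n$. However, the entry $(1,s+1)$ is never sampled, so $\theta_*=0$.*

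*The proof in [1] applies Jensen's inequality to $Z\mapsto\operatorname{Tr}[RZRZ]$, which is not convex when $R$ is indefinite. The Gaussian case therefore needs a different argument.*

## 3 Convergence Analysis

The distribution of $U$ is rotationally invariant, so we may take $W=\operatorname{diag}(w_1,\dots,w_n)$. Write $u_1,\dots,u_n\in\mathbb R^s$ for the rows of $U$, viewed as column vectors. Changing the sign of a row preserves both the distribution of $U$ and the matrix $H$. In particular, $\mathbf E[\hat z]$ is diagonal.

The Sherman–Morrison formula shows that $\hat z_{ii}$ increases with $w_i$ and decreases with every other weight. Exchanging the values of $w_1$ and $w_j$ therefore gives $\mathbf E[\hat z_{11}]\le\mathbf E[\hat z_{jj}]$. Thus $z_1=\mathbf E[\hat z_{11}]$.

### 3.1 Mathematical Preliminaries

In this subsection only, fix $t>0$ and replace $H$ by $tI_s+U^TWU$, including in the definitions of $a$, $b$ and $\nu$. Put $J=H^{-1}$. The functions differentiated below then have polynomially bounded derivatives, which justifies each integration by parts. As $t\downarrow0$, the moments $a$, $b$ and $\mathbf E[u_i^TJ^ju_i]$ tend to their unregularized values by monotone convergence.

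Adjoin two more independent standard Gaussian rows $u_0,u_{0'}$, with weights $w_0=w_{0'}=0$. They do not affect $H$. For distinct $i,j\in\{0,0',1,\dots,n\}$, define

$$y_i=\mathbf E[u_i^TJu_i],\qquad m_{ij}=\mathbf E\big[(u_i^TJu_i)(u_j^TJu_j)+(u_i^TJu_j)^2\big].$$

Then $y_0=a$ and $m_{00'}=b$. Set $d_i=a-y_i$ and $D=\operatorname{diag}(d_1,\dots,d_n)$. By sign symmetry, $\mathbf E[UJU^T]=aI_n-D$.

**Lemma 2** (Rotation Identity). *For $i\ne j$,*

$$d_j-d_i=(w_j-w_i)\,m_{ij}. \tag{3.1}$$

*In particular, $d_i=w_im_{0i}$ and $0<d_1\le\dots\le d_n$.*

*Proof.* Rotate the pair $(u_i,u_j)$ with velocities $\dot u_i=u_j$ and $\dot u_j=-u_i$. Then $\dot H=(w_i-w_j)(u_iu_j^T+u_ju_i^T)$, and the derivative of $u_i^TJu_j$ is

$$u_j^TJu_j-u_i^TJu_i-(w_i-w_j)\big[(u_i^TJu_i)(u_j^TJu_j)+(u_i^TJu_j)^2\big].$$

The rotation preserves the Gaussian distribution, so this derivative has mean zero. This is (3.1). The remaining claims follow from $d_0=0$ and $m_{ij}>0$. □

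**Lemma 3** (Test Matrices). *For each symmetric $C\in\mathbb R^{n\times n}$ there is a symmetric random matrix $S=S(U)\in\mathbb R^{s\times s}$ such that*

$$\mathbf E\operatorname{Tr}[U^TNUS]=\operatorname{Tr}[NDC]\quad\text{for all symmetric }N, \tag{3.2}$$

$$\mathbf E\operatorname{Tr}[(HS)^2]\le\sum_{i,j=1}^nC_{ij}^2\Big[b\,w_iw_j+\tfrac14(w_i-w_j)(d_i-d_j)\Big]. \tag{3.3}$$

*Proof.* For $v\in\mathbb R^n$, let $L_v$ be the first-order differential operator determined by

$$L_vU=vu_0^T,\qquad L_vu_0=-U^Tv,\qquad L_vu_{0'}=0.$$

Define $L_v'$ in the same way, with $u_0$ and $u_{0'}$ exchanged. Each operator generates a rotation of the $n+2$ Gaussian rows. Therefore $\mathbf E[L_v\phi]=0$ and $\mathbf E[\phi\,L_v^2\psi]=\mathbf E[\psi\,L_v^2\phi]$, and likewise for $L'_v$.

Write $C=\sum_k\gamma_kv_kv_k^T$ and define

$$S=\tfrac12\sum_k\gamma_k\,\mathbf E\big[L_{v_k}^2J\mid U\big].$$

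*Step 1: the linear identity.* Direct differentiation gives

$$L_v^2(U^TNU)=2(v^TNv)\,u_0u_0^T-U^T(vv^TN+Nvv^T)U. \tag{3.4}$$

Moving $L_v^2$ from $J$ to $U^TNU$ yields

$$\mathbf E\operatorname{Tr}[U^TNU\,L_v^2J]=2a\,v^TNv-2v^TN(aI_n-D)v=2v^TNDv. \tag{3.5}$$

Summing over $k$ proves (3.2).

*Step 2: one term of the second moment.* Fix $v,x\in\mathbb R^n$. Denote $L_v$ by a dot and $L_x'$ by a prime. Put

$$\alpha=x^TWv,\qquad F=\dot H=u_0(U^TWv)^T+(U^TWv)u_0^T.$$

Since $H\ddot JH=2FJF-\ddot H$,

$$\mathbf E\operatorname{Tr}[H\ddot JHJ'']=2\,\mathbf E\operatorname{Tr}[FJFJ'']-\mathbf E\operatorname{Tr}[\ddot HJ'']. \tag{3.6}$$

For the last term, use (3.4) with $N=W$. The part containing $u_0u_0^T$ contributes nothing, because $\mathbf E[u_0^TJ''u_0]=\mathbf E[(u_0^TJu_0)'']=0$. Applying (3.5) for $L_x'$ to the remaining part gives

$$-\mathbf E\operatorname{Tr}[\ddot HJ'']=2(x^Tv)(x^TWDv)+2\alpha\,x^TDv. \tag{3.7}$$

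For the first term, regard $\operatorname{Tr}[FJFJ]$ as a pairing of $F\otimes F$ with $J\otimes J$. Moving $(L_x')^2$ from one factor to the other gives

$$\mathbf E\operatorname{Tr}[FJFJ''+FJ'FJ']=\mathbf E\operatorname{Tr}[F''JFJ+F'JF'J].$$

Here

$$F'=\alpha(u_0u_{0'}^T+u_{0'}u_0^T),\qquad F''=-\alpha\big(u_0(U^Tx)^T+(U^Tx)u_0^T\big).$$

By sign symmetry and Lemma 2,

$$\mathbf E\operatorname{Tr}[F'JF'J]=2\alpha^2b,\qquad \mathbf E\operatorname{Tr}[F''JFJ]=-2\alpha\sum_ix_iv_iw_im_{0i}=-2\alpha\,x^TDv.$$

Substituting these, (3.7) and $J'=-JH'J$ into (3.6), we obtain

$$\mathbf E\operatorname{Tr}[H\ddot JHJ'']=4b(x^TWv)^2-2(x^TWv)(x^TDv)+2(x^Tv)(x^TWDv)-2X(v,x), \tag{3.8}$$

where $X(v,x)=\mathbf E\operatorname{Tr}[(J\dot HJH')^2]$.

*Step 3: summation.* Given $U$, the matrices $\ddot J$ and $J''$ are independent. Thus $\mathbf E\operatorname{Tr}[(HS)^2]$ is the sum of (3.8) over $(v,x)=(v_k,v_l)$ with coefficients $\gamma_k\gamma_l/4$. The first three terms of (3.8) sum to

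$$b\operatorname{Tr}[CWCW]-\tfrac12\operatorname{Tr}[CWCD]+\tfrac12\operatorname{Tr}[C^2WD],$$

which is the right side of (3.3). It remains to prove that $\sum_{k,l}\gamma_k\gamma_lX(v_k,v_l)\ge0$.

Set $\zeta=J^{1/2}u_0$, $\eta=J^{1/2}u_{0'}$ and $\xi_k=J^{1/2}U^TWv_k$. The trace defining $X(v_k,v_l)$ is the trace of the square of $(\zeta\xi_k^T+\xi_k\zeta^T)(\eta\xi_l^T+\xi_l\eta^T)$. On expansion, half of it equals

$$(\zeta^T\eta)^2(\xi_k^T\xi_l)^2+(\zeta^T\xi_l)^2(\eta^T\xi_k)^2+6(\zeta^T\eta)(\xi_k^T\xi_l)(\zeta^T\xi_l)(\eta^T\xi_k).$$

Given $U$, the vectors $\zeta$ and $\eta$ are independent $\mathcal N(0,J)$. With $\Gamma=\sum_k\gamma_k\xi_k\xi_k^T$, it follows that

$$\tfrac12\sum_{k,l}\gamma_k\gamma_lX(v_k,v_l)=\mathbf E\big[\operatorname{Tr}J^2\operatorname{Tr}\Gamma^2+(\operatorname{Tr}J\Gamma)^2+6\operatorname{Tr}[\Gamma J^2\Gamma]\big]\ge0. \qquad\square$$

The next two lemmas concern the row of smallest weight. They use the normalization $w_1=1$.

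**Lemma 4** (Lightest Row). *Let $w_1=1$, and let $\Phi(H)$ be positive semi-definite. Then*

$$\mathbf E[u_1^T\Phi(H)u_1]\le\frac1{n-s}\,\mathbf E\operatorname{Tr}[\Phi(H)H].$$

*Proof.* The matrix $W^{1/2}U$ has the distribution of $G=G_1+M$, where $M=(W-I_n)^{1/2}G_2$ and $G_1,G_2$ are independent standard Gaussian $n\times s$ matrices. In this representation, $u_1=G^Te_1$ and $H=tI_s+G^TG$.

Condition on $M$. The space $\ker M^T$ contains $e_1$ and has dimension at least $n-s$. Orthogonal transformations of this space, extended by the identity on its complement, preserve both $H$ and the conditional distribution of $G$. Hence $\mathbf E[e^TG\Phi(H)G^Te\mid M]$ is the same for all unit vectors $e\in\ker M^T$. Sum over $n-s$ orthonormal such vectors and use $\operatorname{Tr}[G\Phi G^T]\le\operatorname{Tr}[\Phi H]$. □

**Lemma 5** (Moment Comparison). *Let $w_1=1$ and $\delta\le1$. Then*

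$$d_1\ge(1-\delta)b,\qquad \frac{d_1^2}{b}\ge\big(1+(1-2\delta)\nu\big)y_1^2. \tag{3.9}$$

*Moreover, for $w_1=1$ and any value of $\delta$,*

$$\mathbf E[(u_1^TJu_1)^2]\le\mathbf E[(\operatorname{Tr}J)^2]+2\,\mathbf E[u_1^TJ^2u_1]. \tag{3.10}$$

*Proof.* Write $T=\operatorname{Tr}J$, $T_2=\operatorname{Tr}J^2$ and $\kappa_j=u_1^TJ^ju_1$. Then $y_1=\mathbf E[\kappa_1]$, and Lemma 2 gives $d_1=\mathbf E[T\kappa_1+\kappa_2]$. Differentiation in $u_1$ gives

$$\operatorname{div}(Ju_1)=T-T\kappa_1-\kappa_2,\qquad \operatorname{div}(J^2u_1)=T_2-T_2\kappa_1-T\kappa_2-2\kappa_3,$$

$$\nabla T=-2J^2u_1,\qquad \nabla\kappa_1=2(1-\kappa_1)Ju_1.$$

Apply $\mathbf E[u_1^Tf]=\mathbf E[\operatorname{div}f]$ to $f=TJu_1$, $f=J^2u_1$ and $f=\kappa_1Ju_1$:

$$\begin{aligned}
\mathbf E[T\kappa_1]&=\mathbf E[T^2-T^2\kappa_1-T\kappa_2-2\kappa_3],\\
\mathbf E[\kappa_2]&=\mathbf E[T_2-T_2\kappa_1-T\kappa_2-2\kappa_3],\\
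\mathbf E[\kappa_1^2]&=\mathbf E[T\kappa_1+2\kappa_2-T\kappa_1^2-3\kappa_1\kappa_2].
\end{aligned}$$

The first and third identities imply (3.10). Adding the first two gives

$$b-d_1=\mathbf E[(T^2+T_2)\kappa_1+2T\kappa_2+4\kappa_3].$$

Consequently, for any real $\sigma$,

$$b-d_1-2\sigma d_1+\sigma^2y_1=\mathbf E\Big[u_1^TJ^{1/2}\Big\{\big((T-\sigma)I_s+J\big)^2+T_2I_s+3J^2\Big\}J^{1/2}u_1\Big].$$

The matrix in braces is a positive semi-definite function of $H$. Lemma 4 therefore gives

$$b-d_1-2\sigma d_1+\sigma^2y_1\le\frac{\mathbf E\big[s(T-\sigma)^2+2T(T-\sigma)+(s+4)T_2\big]}{n-s}. \tag{3.11}$$

For $\sigma=0$ the right side is at most $\delta b$. This proves the first inequality in (3.9).

For $\sigma=a$ the right side equals $\big((s+2)\operatorname{Var}T+(s+4)\mathbf E[T_2]\big)/(n-s)$, which is at most $\delta(b-a^2)$. Because $a=y_1+d_1$, the left side equals $(b-a^2)-(1+a)(d_1-ay_1)$. Thus

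$$(1+a)(d_1-ay_1)\ge(1-\delta)\nu a^2\ge0.$$

Since $d_1-ay_1=a-(1+a)y_1$, this also shows that $(1+a)y_1\le a$. Hence

$$\frac{d_1}{y_1}=a+\frac{(1+a)(d_1-ay_1)}{(1+a)y_1}\ge a\big(1+(1-\delta)\nu\big).$$

Finally, using $b=a^2(1+\nu)$,

$$\frac{d_1^2}{b\,y_1^2}\ge\frac{(1+\nu-\delta\nu)^2}{1+\nu}\ge1+(1-2\delta)\nu. \qquad\square$$

### 3.2 Convergence Theorems

The statements from here on refer to the unregularized quantities of Section 1.2.

**Theorem 6** (Second Moment of the Projector). *Let $U$ be Gaussian, $W$ be SPD and $n\ge s+4$. Put $D=aI_n-W^{-1/2}\mathbf E[\hat z]W^{-1/2}$. Then $\lambda_{\min}(D)=a-z_1/w_1>0$, and every symmetric $R$ satisfies*

$$\mathbf E\|\hat zR\hat z\|_F^2\ \ge\ \frac1b\operatorname{Tr}[RDRD]. \tag{3.12}$$

*Proof.* Work first with $t>0$. For symmetric $N$, define $q(N)=\mathbf E\operatorname{Tr}[(JU^TNU)^2]$. Sign changes of the rows eliminate the cross terms, so

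$$q(N)=q(\operatorname{diag}N)+2\sum_{i<j}m_{ij}N_{ij}^2. \tag{3.13}$$

Apply the Cauchy–Schwarz inequality to $J^{1/2}U^TNUJ^{1/2}$ and $H^{1/2}SH^{1/2}$, with $S$ from Lemma 3. This gives

$$(\operatorname{Tr}[NDC])^2\le q(N)\sum_{i,j}C_{ij}^2\Big[bw_iw_j+\tfrac14(w_i-w_j)(d_i-d_j)\Big].$$

For diagonal $N$, the choice $C=NDW^{-2}$ yields

$$q(N)\ge \frac1b\sum_i\frac{N_{ii}^2d_i^2}{w_i^2}.$$

For $N=C=e_ie_j^T+e_je_i^T$ with $i\ne j$, we have $q(N)=2m_{ij}$. By (3.1), the inequality becomes

$$(d_i+d_j)^2\le4b\,w_iw_jm_{ij}+(d_i-d_j)^2,$$

that is, $m_{ij}\ge d_id_j/(bw_iw_j)$. Substituting both bounds into (3.13),

$$q(N)\ge\frac1b\sum_{i,j}\frac{N_{ij}^2}{w_iw_j}\,d_id_j .$$

Take $N=W^{1/2}RW^{1/2}$ and let $t\downarrow0$. The matrices $W^{1/2}UJU^TW^{1/2}$ are bounded and converge to $\hat z$, so (3.12) follows.

The ordering of the $d_i$ passes to the limit. Also $d_1=w_1m_{01}$ increases as $t\downarrow 0$, so it stays positive. Its limit is $a-z_1/w_1$. □

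**Theorem 7** (Convergence of SS1). *Let $A$ and $B_0$ be symmetric, let $W$ be any SPD matrix, and let the $U_k$ be independent standard Gaussian $n\times s$ matrices with $n\ge s+4$. Then*

$$\mathbf E\big[\|B_k-A\|_{F(W^{-1})}^2\big]\le(1-\theta)^k\|B_0-A\|_{F(W^{-1})}^2,\qquad \theta=\frac{(a-z_1/w_1)^2}{b}>0.$$

*If $n\ge2s+5$, then*

$$\theta\ge(1-\delta)^2\,w_1^2\,b. \tag{3.14}$$

*If $n\ge3s+8$, then*

$$\theta\ \ge\ \Big(1+\frac{n-3s-8}{n-s}\,\nu\Big)z_1^2\ \ge\ \Big(1+\frac{n-3s-8}{s(n-s)}\Big)z_1^2. \tag{3.15}$$

*Proof.* Theorem 6 gives $\theta_*\ge\theta$. Taking conditional expectations in (2.1) and iterating proves the convergence bound.

The quantities $\theta$, $z_1$, $\nu$ and $w_1^2b$ are unchanged when $W$ is multiplied by a positive scalar, so assume $w_1=1$. Then $y_1\to z_1$ and $d_1^2/b\to\theta$ as $t\downarrow0$. The two parts of (3.9) now give (3.14) and the first inequality in (3.15), since $1-2\delta=(n-3s-8)/(n-s)$. The last inequality follows from (1.1). □

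The iteration depends on $U_k$ only through its range. Theorem 7 therefore also covers every rotationally invariant distribution of full column rank, with $a$ and $b$ still computed from a Gaussian $U$.

### 3.3 Optimal Fixed Weight Convergence Rates

**Corollary 8** (Best Constant). *Let $n\ge3s+8$. Let $c_{n,s}$ be the largest number such that, under Gaussian sampling, $\theta_*\ge c_{n,s}z_1^2$ for every SPD $W$. Then*

$$1+\frac1s-\frac{15}n\ \le\ 1+\frac{n-3s-8}{s(n-s)}\ \le\ c_{n,s}\ \le\ 1+\frac{(n-2)(n-s)}{s(n-1)(n+2)}\ <\ 1+\frac1s .$$

*Proof.* The lower bounds follow from (3.15) and

$$\frac{2s+8}{s(n-s)}\le\frac{10}{n-s}\le\frac{15}{n}.$$

For the upper bound take $W=I_n$. Then $z_1=s/n$, and $\hat z_{11}$ has the $\mathrm{Beta}(s/2,(n-s)/2)$ distribution, so $\mathbf E[\hat z_{11}^2]=s(s+2)/(n(n+2))$. The identity $\sum_j(\hat z_{11}\hat z_{jj}+\hat z_{1j}^2)=(s+1)\hat z_{11}$ and permutation symmetry give

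$$\mathbf E[\hat z_{11}\hat z_{22}+\hat z_{12}^2]=\frac{s(ns+n-2)}{n(n-1)(n+2)}.$$

The left side is $\mathbf E\|\hat zR\hat z\|_F^2$ for $R=(e_1e_2^T+e_2e_1^T)/\sqrt2$, so it bounds $\theta_*$ from above. Divide by $z_1^2$. □

For particular weights the gain over $z_1^2$ is much larger than this uniform constant.

**Corollary 9** (Unbounded Gain). *Fix $n\ge3s+8$ and let $W=\operatorname{diag}(I_{n-s},\omega I_s)$, with Gaussian sampling. As $\omega\to\infty$, we have $z_1^2=O(\omega^{-1})$, whereas $\theta\ge c\,\omega^{-1/2}$ for some $c=c(n,s)>0$.*

*Proof.* Write $H=G_1^TG_1+\omega G_2^TG_2$, where $G_1,G_2$ are independent Gaussian matrices and $G_2$ is square. The least singular value $\sigma$ of $G_2$ satisfies $\Pr(\sigma\le x)\le c_2x$ for all $x>0$, and $\Pr(\sigma\le x)\ge c_1x$ for $0<x\le1$. Here $c_1,c_2>0$ depend only on $s$ [5].

With $\lambda=\lambda_{\min}(G_1^TG_1)$, the upper estimate gives

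$$z_1\le a\le s\,\mathbf E\big[(\lambda+\omega\sigma^2)^{-1}\big]=O(\omega^{-1/2})\,\mathbf E[\lambda^{-1/2}].$$

The last expectation is finite because $n-s\ge s+2$.

On the event $\{\|G_1\|_2\le1,\ \omega\sigma^2\le1\}$ we have $\operatorname{Tr}H^{-1}\ge1/2$. This event has probability at least a constant times $\omega^{-1/2}$. Hence $b$ is at least a constant times $\omega^{-1/2}$, and (3.14) completes the proof. □

For these weights, Theorem 7 halves the mean-square error in $O(\sqrt\omega)$ steps. The factor $1-z_1^2$ would require at least a constant times $\omega$ steps.

### 3.4 Theoretical Lower Bound for Convergence Rates

**Theorem 10** (Two-Sided Convergence Rates). *For Gaussian sampling, every SPD $W$ and $n\ge2s+5$,*

$$\Big(1-\frac{s+4}{n-s}\Big)^2w_1^2\,b\ \le\ \theta\ \le\ \theta_*\ \le\ \Big(1+\frac1{n-s-2}\Big)^2w_1^2\,b. \tag{3.16}$$

*Moreover, for every symmetric $A$ there is a symmetric $B_0\ne A$ such that, for all $k$,*

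$$\mathbf E\big[\|B_k-A\|_{F(W^{-1})}^2\big]\ge(1-\theta_*)^{2k}\|B_0-A\|_{F(W^{-1})}^2 .$$

*Proof.* The first two inequalities in (3.16) were proved in Theorem 7. For the third, assume $w_1=1$ and set

$$c=\frac1{n-s-1},\qquad Y=UH^{-1}U^T,\qquad R=W^{-1/2}(e_1e_1^T-cI_n)W^{-1/2}.$$

Then $\|R\|_F\ge R_{11}=1-c$, and

$$\|\hat zR\hat z\|_F^2=Y_{11}^2-2c\,(Y^2)_{11}+c^2\operatorname{Tr}Y^2. \tag{3.17}$$

Write $U=Q\Sigma^{1/2}$ with $\Sigma=U^TU$. The matrices $Q$ and $\Sigma$ are independent, and $\mathbf E[\Sigma^{-1}]=cI_s$ [8]. With $K=(Q^TWQ)^{-1}$,

$$Y=QKQ^T,\qquad u_1^TH^{-2}u_1=e_1^TQK\Sigma^{-1}KQ^Te_1,\qquad \operatorname{Tr}H^{-2}=\|K^{1/2}\Sigma^{-1}K^{1/2}\|_F^2.$$

Average over $\Sigma$, using Jensen's inequality for the last expression:

$$\mathbf E[u_1^TH^{-2}u_1]=c\,\mathbf E[(Y^2)_{11}],\qquad \mathbf E\operatorname{Tr}H^{-2}\ge c^2\,\mathbf E\operatorname{Tr}Y^2.$$

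Letting $t\downarrow0$ in (3.10) gives

$$\mathbf E[Y_{11}^2]\le\mathbf E[(\operatorname{Tr}H^{-1})^2]+2\,\mathbf E[u_1^TH^{-2}u_1].$$

Together these show that the expectation of (3.17) is at most $b$. Hence $\theta_*\le b/(1-c)^2$, which is the third inequality.

Finally, $R\mapsto\mathbf E[\hat zR\hat z]$ is self-adjoint on symmetric matrices, and its smallest eigenvalue is $\theta_*$. Choose $B_0$ so that $R_0$ is a corresponding eigenvector. Then $\mathbf E[R_k]=(1-\theta_*)^kR_0$, and $\mathbf E\|R_k\|_F^2\ge\|\mathbf E[R_k]\|_F^2$. □

**Remark 11.** *The experiments of [1] include $n=5000$ and $s=71$. For these sizes (3.16) gives $\theta_*\le1.032\,\theta$ for every weight matrix. The quantity $b$ involves only $s\times s$ inverses and does not depend on $A$.*

*An explicit bound is also available. Since $\operatorname{Tr}H^{-1}\ge s^2/\operatorname{Tr}H$, we have $a\ge s/\operatorname{Tr}W$. For $n\ge 2s+5$, (1.1) and (3.14) then give*

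$$\theta\ge(1-\delta)^2\,s(s+1)\Big(\frac{w_1}{\operatorname{Tr}W}\Big)^2.$$

## 4 Conclusions and Future Works

### 4.1 Conclusions

For Gaussian sampling and $n\ge3s+8$, the best one-step decrease of SS1 is $(1+O(s/n))\,w_1^2b$, uniformly over all SPD weights. It is at least $(1+1/s-15/n)z_1^2$, it is never below $z_1^2$, and its ratio to $z_1^2$ is unbounded. Over many steps, the worst-case mean-square decay factor per step lies between $(1-\theta_*)^2$ and $1-\theta_*$.

### 4.2 Future Works

Two questions are not settled here. Theorem 6 and the rate $1-\theta$ hold whenever $n\ge s+4$, but the inequality $\theta_*\ge z_1^2$ has been proved only for $n\ge3s+8$. It also remains to decide whether $W=I_n$ attains the constant $c_{n,s}$ in Corollary 8.
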